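\documentclass[authoryear,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{On the limits of coexistence of cooperators, defectors and conditional
players in the iterated public goods game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In experiments on social dilemmas, steady cooperators, steady defectors and
conditional cooperators earn similar payoffs. Gruji\'c, Cuesta and S\'anchez
[J. Theor. Biol. {\bf 300}, 299 (2012)] located such a rest point of the
replicator dynamics only in groups of at most four, and asked whether more varied
conditional strategies could do better. We answer this question for the infinitely
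repeated public goods game with randomly drawn partners and time-averaged payoffs.
For every group size we find a necessary and sufficient condition for given
fractions of cooperators and defectors to belong to a rest point, when the other
players may use any finite mixture of strategies with any memory. The condition is
the same on all regular graphs of a given degree. In groups, if cooperators and
defectors make no errors, a single moody conditional cooperator with a nonlinear
response produces the rest point at every benefit-to-cost ratio $b/c$ above the
critical one. For fixed composition and error rate, the largest group admitting
the rest point grows as an explicit constant times $(b/c)^2$ when $b/c\to\infty$.
A moody conditional cooperator attains this constant with a stable rest point. For
the general multiplayer Prisoner's Dilemma we prove the same order of growth,
without the sharp constant. Our moody strategies are tuned to the game and the
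composition, and change action rarely.
\end{abstract}

\end{frontmatter}

\section{Introduction}

People who face the same social dilemma do not behave alike. Some cooperate almost
always, more defect almost always, and most respond to what their partners do
\citep{fischbacher,kurzban}. In the spatial Prisoner's Dilemma experiment of
\citet{grujic10} this response was ``moody''. After cooperating, subjects were
more likely to cooperate again the more cooperators they saw, whereas after
defecting they paid little attention to their neighbors. Both \citet{kurzban} and
\citet{grujic10} found that the three types earned about the same, as they would
at an evolutionary equilibrium.

\citet{grujic12} examined this interpretation with the replicator dynamics of the
multiplayer iterated Prisoner's Dilemma (IMPD), taking the moody response to be
linear. They found stable coexistence in groups of two, three and four players,
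did not find it for five, and excluded it for infinite groups. They also pointed
out that the conditional class of an experiment is an aggregate, which may hide
many moody strategies or strategies of quite another kind. They left open whether
this variety could support coexistence in larger groups. The answer decides what
a negative result means. If coexistence fails for one family of strategies, the
family may be at fault. If it fails for all strategies, the fault lies with the
evolutionary explanation.

The work on multiplayer reciprocity that we know of does not settle this. One
line of research fixes a short list of strategies and finds their rest points.
Examples are threshold reciprocators against defectors \citep{boyd,pena,choi} and,
recently, hump-shaped responders together with unconditional cooperators
\citep{otsubo}. Another line allows large strategy spaces, but asks what a
strategy can enforce or whether a homogeneous population resists invasion
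\citep{hilbe,stewart}. Here we start from the composition of the population,
which is what experiments report, and ask whether \emph{any} behavior of the
conditional players can hold it at rest.

We obtain three results, all for randomly placed players and time-averaged
payoffs. First, for the public goods game (the additive IMPD) we give an exact
criterion, valid for every group size and every regular graph
(Theorem~\ref{th:exact}). Second, in groups playing this game with error-free
cooperators and defectors, variety and memory bring no advantage. Whatever
composition they hold at rest, one moody conditional cooperator holds at rest at
any larger benefit-to-cost ratio, provided its response may be nonlinear
(Theorem~\ref{th:moody}). Third, as the benefit grows, the largest group size
compatible with a given composition grows as its square, with or without errors.
For the public goods game we find the constant, and show that a moody conditional
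cooperator reaches it with a rest point that is stable in the three-strategy
dynamics (Theorem~\ref{th:large}).

Several of our tools come from economic theory. Describing what can be implemented
through conditional expectations and separating hyperplanes is the method of
reduced forms \citep{border}. That a typical member of a large group has an
influence of order at most $n^{-1/2}$ is known from \citet{mailath},
\citet{fudenberg} and \citet{alnajjar}, and it underlies our upper bounds on the
group size. The link between slow revision of actions, Gibbs measures and multiple
phases is due to \citet{blume} and \citet{brock}, among others.

The model is set up in Sec.~2. Section~3 deals with arbitrary strategies, Sec.~4
with moody conditional cooperators, and Sec.~5 with large groups and stability.
In Sec.~6 we discuss what the results imply and what they leave open. One
construction is deferred to the Appendix.

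\section{Game, players and payoffs}

Players occupy the vertices of a finite $d$-regular graph, $d\ge1$, and their
strategies are drawn independently from an infinite population. By a \emph{group}
of $n$ players we mean the complete graph, with $d=n-1$. In each round a player
takes one action toward all her neighbors, $a=1$ (cooperate) or $a=0$ (defect).
With each of them she plays a Prisoner's Dilemma with the usual payoffs
$T>R>P\ge S$. If a fraction $\kappa$ of her neighbors cooperate, her payoff per
neighbor is
\begin{equation}
P+b\kappa-a\,c(\kappa),\qquad b=T-P,\qquad
c(\kappa)=(1-\kappa)(P-S)+\kappa(T-R).
\label{eq:stage}
\end{equation}
When $T-R=P-S$ the cost $c$ is constant, and the game is a \emph{public goods
game}. In this case we write $\gamma=c/b\in(0,1)$.

There are three classes of players. Cooperators (C) and defectors (D) cooperate
with probabilities $p$ and $1-p$, independently of everything else, where
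$1/2<p\le1$. The class X is any finite mixture of strategies, which may depend on
the whole history of play. The \emph{composition} $x=(x_\C,x_\D,x_\X)$ lists the
fractions of the three classes, and all three are assumed positive. The game is
repeated forever, and the payoff $W_i$ of a strategy is the limit of its expected
time average at a uniformly chosen vertex. (If some time averages fail to
converge, all are taken along a common subsequence.) The frequency of each
strategy follows the replicator equation $\dot x_i=x_i(W_i-\overline W)$.

We call $x$ \emph{sustainable} if the class X can be chosen so that the population
is at rest, that is, so that all strategies present earn the same.

A \emph{moody conditional cooperator} cooperates with probability $q$ if she
defected in the last round. If she cooperated, and so did $j$ of her neighbors,
she cooperates with probability $p_C(j)$. We require that $p_C$ be nondecreasing
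and that all these probabilities lie in $(0,1)$. \citet{grujic12} considered the
case in which $p_C$ is affine.

\section{Arbitrary strategies}

\subsection{Payoff computation}

Let $k=(k_\C,k_\D,k_\X)$ count the neighbors of a player in each class. It is
multinomial with parameters $d$ and $x$. Put
\[
\sigma_i=\frac{k_i}{d\,x_i},\qquad \kappa_-=px_\C+(1-p)x_\D,\qquad
\kappa_+=\kappa_-+x_\X ,
\]
so that $\E\sigma_i=1$. Let $r(k)$ be the long-run frequency of cooperation of an
X player at a uniformly chosen vertex, conditioned on $k$. We call any function
of $k$ with values in $[0,1]$ a \emph{rule}. Finally, let $\kappa_i$ be the mean
long-run frequency of cooperation among the neighbors of a player of class $i$.

\begin{lemma}
\label{le:reduce}
On every $d$-regular graph,
\begin{equation}
\kappa_i=\kappa_-+x_\X\E[r\sigma_i],\qquad i=\C,\D,\X.
\label{eq:kappa}
\end{equation}
Moreover, every rule is produced by a single strategy X, which needs to observe
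only the number of cooperating neighbors.
\end{lemma}

\begin{proof}
Choose a directed edge $(v,v')$ uniformly. By regularity each endpoint is uniform,
and the other endpoint is a uniform neighbor of it. Let $\rho$ be the long-run
frequency of cooperation of $v'$, given the strategies of all players. Then
\[
x_i\kappa_i=\E\big[\rho\,\one\{v\text{ is of class }i\}\big]
=\E[\rho\,k_i(v')/d].
\]
The class of $v'$ is independent of $k(v')$, so conditioning on both gives
\eqref{eq:kappa}.

For the second claim, let X cooperate in rounds $m^2$ and defect in rounds
$m^2+1$, $m\ge1$. The average numbers of cooperating neighbors along these two
sequences converge almost surely to $pk_\C+(1-p)k_\D+k_\X$ and $pk_\C+(1-p)k_\D$.
Since $p\ne1/2$, these limits determine $k$. Hence the value $\hat k$ that best
fits the two running averages is eventually correct. In all other rounds, which
have density one, X cooperates with probability $r(\hat k)$.
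\end{proof}

\subsection{Rest points of the public goods game}

Introduce the two random variables
\begin{equation}
\xi=\gamma+\frac1d\Big(\frac{x_\X}{x_\C}k_\C-k_\X\Big),\qquad
\zeta=\gamma+\frac1d\Big(\frac{x_\X}{x_\D}k_\D-k_\X\Big).
\label{eq:xizeta}
\end{equation}
Both have mean $\gamma$.

\begin{theorem}
\label{th:exact}
In the public goods game on any $d$-regular graph, the composition $x$ is
sustainable if and only if
\begin{equation}
\min_{0\le t\le1}\E\big|\,t\xi-(1-t)\zeta\,\big|\ \ge\ (2p-1)\gamma .
\label{eq:criterion}
\end{equation}
If it is sustainable, a single strategy X sustains it.
\end{theorem}

\begin{proof}
Let $W_\X$ be the mean payoff in class X. The three classes cooperate with
frequencies $p$, $1-p$ and $\E r$. From \eqref{eq:stage} and \eqref{eq:kappa},
\begin{equation}
\begin{split}
A&\equiv\frac{W_\X-W_\C}{b}=\gamma(p-\E r)-x_\X\E[r(\sigma_\C-\sigma_\X)]
=\E[(1-r)\xi]-(1-p)\gamma,\\
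B&\equiv\frac{W_\D-W_\X}{b}=\gamma(\E r-1+p)+x_\X\E[r(\sigma_\D-\sigma_\X)]
=\E[r\zeta]-(1-p)\gamma .
\end{split}
\label{eq:AB}
\end{equation}
A rest point requires $A=B=0$. Conversely, by Lemma~\ref{le:reduce}, a rule with
$A=B=0$ yields a rest point with a single strategy X. Minimizing separately for
each $k$, and using $2\min\{u,v\}=u+v-|u-v|$, we get
\begin{equation}
\min_r\,[tA+(1-t)B]=\E\min\{t\xi,(1-t)\zeta\}-(1-p)\gamma
=\tfrac12\big[(2p-1)\gamma-\E|t\xi-(1-t)\zeta|\big].
\label{eq:dual}
\end{equation}
This shows that \eqref{eq:criterion} is necessary.

If \eqref{eq:criterion} holds, then \eqref{eq:dual} and the minimax theorem
provide a rule $r$ with $A\le0$ and $B\le0$. A constant rule $\rho$ gives the
vector $\gamma(p-\rho,\rho-1+p)$, which takes every direction in the closed
positive quadrant as $\rho$ runs over $[1-p,p]$. As $(A,B)$ is affine in the
rule, some convex combination of $r$ and a constant has $A=B=0$.
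\end{proof}

Sustainability is preserved when $d$ decreases. Indeed, $t\xi-(1-t)\zeta$ is an
average of $d$ independent copies of a variable that does not depend on $d$, so
its mean absolute value is nonincreasing in $d$ by Jensen's inequality. It is also
preserved when $\gamma$ is replaced by $\gamma'<\gamma$, as one sees by replacing
$r$ with $\E r+(\gamma'/\gamma)(r-\E r)$ in \eqref{eq:AB}. It therefore makes
sense to speak of a critical group size and a critical benefit-to-cost ratio.

When $x_\C=x_\D$, the convex function of $t$ in \eqref{eq:criterion} is symmetric
about $1/2$, and the criterion becomes
\begin{equation}
\frac bc\ \ge\ \frac{2(2p-1)\,d\,x_\C}{x_\X\E|k_\C-k_\D|}.
\label{eq:symmetric}
\end{equation}
For three equally frequent classes and $p=1$, the critical ratios in groups of
$n=2,3,4,5$ and $9$ are $3$, $4.5$, $5.4$, $81/13$ and $8.748$.

\subsection{Bounds for fixed payoffs}

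The absence of coexistence in infinite groups found by \citet{grujic12} has a
quantitative form that holds for all strategies.

\begin{proposition}
\label{pr:bounds}
Let $x$ be sustainable on a $d$-regular graph.
\begin{enumerate}
\item[(a)] In any IMPD, with $b_p=(1-p)(T-P)+p(R-S)$ and
$c_{\min}=\min\{c(\kappa_-),c(\kappa_+)\}>0$,
\[
d\ \le\ \frac{x_\X^2}{4}\Big(\frac1{x_\C}+\frac1{x_\D}\Big)
\Big(\frac{b_p}{(2p-1)c_{\min}}\Big)^2 .
\]
\item[(b)] In the public goods game with $p=1$,
$x_\C\le2\gamma^{-2}e^{-\gamma^2d\,x_\D/10}$ and
$x_\D\le2\gamma^{-2}e^{-\gamma^2d\,x_\C/10}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The action of a C or D player is independent of the simultaneous actions of
her neighbors. Hence \eqref{eq:stage} gives
$0=W_\C-W_\D=b_p(\kappa_\C-\kappa_\D)-(2p-1)c(\kappa_\D)$. By \eqref{eq:kappa} we
have $\kappa_-\le\kappa_\D\le\kappa_+$ and
$\kappa_\C-\kappa_\D=x_\X\E[(r-\frac12)(\sigma_\C-\sigma_\D)]$. Now apply the
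Cauchy--Schwarz inequality, with $\E(\sigma_\C-\sigma_\D)^2=(1/x_\C+1/x_\D)/d$.

(b) Here $\E[r\zeta]=0$ and $\E[r\xi]=\gamma$. Let $\pi_0=\Pr\{\zeta<\gamma/2\}$.
As $\zeta-\gamma/2\ge-1$, the first equation gives $\E r\le2\pi_0/\gamma$. As
$\xi\le1/x_\C$, the second then gives $x_\C\le2\pi_0/\gamma^2$. The variable
$\gamma-\zeta$ is an average of $d$ independent centered variables, each at most
$1$ and of variance at most $1/x_\D$. Bernstein's inequality yields
$\pi_0\le\exp\{-d(\gamma/2)^2/(2/x_\D+\gamma/3)\}\le e^{-\gamma^2dx_\D/10}$. The
other bound follows on exchanging C with D and $r$ with $1-r$.
\end{proof}

\section{Moody conditional cooperators}

The strategy of Lemma~\ref{le:reduce} has unbounded memory and looks nothing like
observed behavior. We now show that, in groups, a moody conditional cooperator can
take its place.

\subsection{Stationary state}

Given numbers $\mu(0)\ge\dots\ge\mu(n-1)>0$ and a small $q>0$, consider the moody
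strategy with
\begin{equation}
p_C(j)=1-q\mu(j).
\label{eq:slow}
\end{equation}
In a group with $n_\C$, $n_\D$ and $n_\X$ players of each class, let $J$ be the
number of X players who cooperate in a round, and $N$ the number of other players
who do. In the stationary state $N$ is independent of the actions of the X
players, and these actions are exchangeable.

\begin{lemma}
\label{le:slow}
As $q\to0$, the stationary distribution of $J$ converges to
\begin{equation}
\pi(j)\ \propto\ \binom{n_\X}{j}\prod_{i=0}^{j-1}\frac1{\E\mu(i+N)},
\label{eq:pi}
\end{equation}
uniformly for $\mu$ in compact sets of positive vectors.
\end{lemma}

\begin{proof}
Since $N$ is drawn afresh in each round, $J$ is a Markov chain. Its transition
matrix is $\mathrm{Id}+qQ+O(q^2)$, where $Q$ generates the birth-and-death process
with rates $n_\X-j$ for $j\to j+1$ and $j\E\mu(j-1+N)$ for $j\to j-1$. Along any
sequence with $q\to0$ and convergent $\mu$, every limit of stationary vectors
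solves $\pi Q=0$. By irreducibility and detailed balance, the only solution is
\eqref{eq:pi}.
\end{proof}

\subsection{Rest points}

\begin{theorem}
\label{th:moody}
Consider the public goods game in groups of $n\ge2$ players, with $p=1$. Suppose
that $x$ is sustainable at some benefit-to-cost ratio. Then at every larger ratio
there is a moody conditional cooperator X such that $x$ is a rest point of the
replicator dynamics of C, D and X.
\end{theorem}

\begin{proof}
We construct a two-parameter family of moody strategies whose rules are explicit
in the limit $q\to0$, and locate a zero of $(A,B)$ by a winding number.

\emph{Step 1: a margin.} Let $r^*$ sustain $x$ at $\gamma'$, and let
$\gamma<\gamma'$. No constant rule has $A=B=0$, so $0<\E r^*<1$. At the ratio
$\gamma$, which we use from now on, \eqref{eq:AB} shows that $r^*$ has
$A=(\gamma-\gamma')(1-\E r^*)<0$ and $B=(\gamma-\gamma')\E r^*<0$. Put
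$U=k_\C-(1-\gamma)dx_\C$ and $V=k_\D-(1-\gamma)dx_\D$. Substituting
$k_\X=d-k_\C-k_\D$ in \eqref{eq:xizeta}, one finds
\[
U=\frac{dx_\C}{x_\X}\big[(x_\D+x_\X)\xi-x_\D\zeta\big],\qquad
-V=\frac{dx_\D}{x_\X}\big[x_\C\xi-(x_\C+x_\X)\zeta\big].
\]
Hence, for $0\le s\le1$, the function $\ell_s=sU-(1-s)V$ equals
$\alpha_s\xi-\beta_s\zeta$, with $\alpha_s$ and $\beta_s$ positive and continuous
in $s$. For every rule,
\begin{equation}
\alpha_sA+\beta_sB=\alpha_s\gamma-\E[r\ell_s].
\label{eq:lagrange}
\end{equation}
Applying this to $r^*$, we find $\delta>0$ such that
\begin{equation}
\E\max\{\ell_s,0\}\ \ge\ \alpha_s\gamma+\delta\qquad(0\le s\le1).
\label{eq:margin}
\end{equation}
Both $U$ and $V$ take both signs. Add small constants to them to obtain $U'$ and
$V'$ that never vanish and still take both signs, and such that
$\ell_s'=sU'-(1-s)V'$ satisfies $|\ell_s'-\ell_s|\le\delta/4$.

\emph{Step 2: the family.} For $h>0$ and $0<s<1$ set
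\[
\rho_+=\frac{1-e^{-h(1-s)}}{1-e^{-h}},\qquad \rho_-=e^{-hs}\rho_+ .
\]
These numbers lie in $(0,1)$, and $1-\rho_+=e^{-h(1-s)}(1-\rho_-)$. Let $\theta$
be the constant for which $\theta e^{hsk_\C-h(1-s)k_\D}=e^{h\ell_s'}$, and define
\[
\Omega(m)=\rho_-^m(1-\rho_-)^{n-m}+\theta\rho_+^m(1-\rho_+)^{n-m},\qquad
\mu(j)=\frac{\Omega(j)}{\Omega(j+1)} .
\]
A sum of exponentials is log-convex, so $\mu$ is nonincreasing. Since $N=n_\C$,
formula \eqref{eq:pi} becomes $\pi(j)\propto\binom{n_\X}{j}\Omega(n_\C+j)$. This
is a mixture of two binomial distributions, with success probabilities $\rho_-$
and $\rho_+$ and weights in the ratio $1:\theta e^{hsn_\C-h(1-s)n_\D}$. An X
player has $k_\C=n_\C$ and $k_\D=n_\D$, so in the limit $q\to0$ her rule is
\begin{equation}
r_{h,s}=\rho_-+\frac{\rho_+-\rho_-}{1+e^{-h\ell_s'}} .
\label{eq:logistic}
\end{equation}
This expression extends continuously to every closed rectangle $0\le h\le H$,
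$0\le s\le1$. On the sides $h=0$, $s=0$ and $s=1$ it equals the constant $1-s$, so
that $(A,B)=\gamma(s,1-s)$ there.

\emph{Step 3: the side $h=H$.} Let $H>2M$, and consider first
$M/H\le s\le1-M/H$. Then $\rho_-$ and $1-\rho_+$ are at most $e^{-M}$. Since
$y/(1+e^{-Hy})\ge\max\{y,0\}-1/H$ for all real $y$, and $|\ell_s|\le d$, we get
\[
\E[r_{H,s}\ell_s]\ \ge\ \E\max\{\ell_s,0\}-\delta/2-de^{-M}-1/H .
\]
Fix $M$ so large that $de^{-M}+1/M<\delta/2$. By \eqref{eq:lagrange} and
\eqref{eq:margin}, $\alpha_sA+\beta_sB<0$. Thus on this middle segment $(A,B)$
avoids the closed positive quadrant.

Next let $s=y/H$ with $0\le y\le M$. As $H\to\infty$, the rule
\eqref{eq:logistic} converges uniformly in $y$ to $1-(1-e^{-y})\one\{V'>0\}$. This
limit depends only on $k_\D$, and $\E[\sigma_\C-\sigma_\X\mid k_\D]=0$. By
\eqref{eq:AB} it has $A=\gamma(1-e^{-y})\Pr\{V'>0\}$, which is positive for $y>0$,
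while $B=\gamma$ for $y=0$. By compactness, for large $H$ the vector $(A,B)$
avoids the closed negative quadrant on $0\le s\le M/H$, and $A>0$ at $s=M/H$.
Similarly, for $s=1-y/H$ the limit rule is $(1-e^{-y})\one\{U'>0\}$, which has
$B=\gamma(1-e^{-y})\Pr\{U'>0\}$. So $(A,B)$ also avoids the closed negative
quadrant on $1-M/H\le s\le1$, and $B>0$ at $s=1-M/H$.

\emph{Step 4: conclusion.} The image of the boundary of the rectangle consists of
two arcs, both joining a point with $A>0>B$ to a point with $B>0>A$. One avoids
the closed positive quadrant and the other the closed negative quadrant. Its
winding number about the origin is therefore $\pm1$. The same is true for a
slightly smaller closed rectangle inside $h>0$, $0<s<1$. By Lemma~\ref{le:slow} it
remains true for the exact rules of the strategies \eqref{eq:slow}, with one
sufficiently small $q$. These rules depend continuously on $(h,s)$, so $A=B=0$ at
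some point of the rectangle.
\end{proof}

As an illustration take $n=4$, $b/c=3$, $p=1$ and $x=(0.13,0.20,0.67)$, which are
roughly the proportions reported by \citet{kurzban}. Consider the rule equal to
$1$ if $k_\C\ge\max\{1,k_\D\}$, to $1/2$ if $k_\X=3$, and to $0$ otherwise. It
gives $A\approx-0.155$ and $B\approx-0.026$. Both remain negative at a slightly
smaller $b/c$, where $x$ is then sustainable by \eqref{eq:dual}. Hence some moody
conditional cooperator makes this composition a rest point.

\section{Large groups}

\subsection{The critical size}

We return to an arbitrary IMPD and any $p\in(1/2,1]$, and take up the question of
stability. Only payoff differences matter, so we work in the plane $\mathcal H$
of vectors $(v_\C,v_\D,v_\X)$ modulo constant vectors, with the inner product
\[
\langle u,v\rangle=\sum_ix_iu_iv_i-\Big(\sum_ix_iu_i\Big)\Big(\sum_ix_iv_i\Big).
\]
Thus $|v|^2$ is the variance of $v$ in the population. Let $\phi$ and $\Phi$ be
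the standard normal density and distribution function, and let
$I(u)=\phi(\Phi^{-1}(u))$. This function is concave on $[0,1]$ and vanishes at the
endpoints. Define
\begin{equation}
\bar g(u)=(1-u)\,c(\kappa_-)\,(p,1-p,0)+u\,c(\kappa_+)\,(p,1-p,1),\qquad
\Psi=\max_{0\le u\le1}\frac{x_\X^2\,I(u)^2}{|\bar g(u)|^2}.
\label{eq:Psi}
\end{equation}
The vector $\bar g(u)$ lists the costs paid by the three classes when the X
players all cooperate in a fraction $u$ of large groups and all defect in the
rest. It is nonzero in $\mathcal H$ because $p>1/2$, so $0<\Psi<\infty$. In the
public goods game, $\bar g(u)=c\,(p,1-p,u)$.

Let $n^*$ be the largest group size at which $x$ is sustainable. Let
$n^*_{\mathrm{st}}\le n^*$ be the largest size at which, for some moody
conditional cooperator X, it is a linearly stable rest point of the replicator
dynamics of C, D and X.

\begin{theorem}
\label{th:large}
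Fix $x$, $p\in(1/2,1]$, $T-R>0$ and $P-S\ge0$, and let $b=T-P\to\infty$.
\begin{enumerate}
\item[(a)] If $n/b^2\to L$ with $0<L<\Psi$, then for all large $b$ there is a moody
conditional cooperator that makes $x$ a linearly stable rest point in groups of
$n$. Both $n^*$ and $n^*_{\mathrm{st}}$ are of exact order $b^2$.
\item[(b)] In the public goods game, $n^*/b^2\to\Psi$ and
$n^*_{\mathrm{st}}/b^2\to\Psi$.
\end{enumerate}
\end{theorem}

For the public goods game with $x_\C=x_\D$, the maximum in \eqref{eq:Psi} is at
$u=1/2$, and
\[
n^*\sim n^*_{\mathrm{st}}\sim\frac{x_\X^2}{\pi(2p-1)^2x_\C}\Big(\frac bc\Big)^2 .
\]
For equally frequent classes and $p=1$ this is $(b/c)^2/(3\pi)$. Equating it to
$d=8$ gives $b/c\approx8.68$, against the exact value $8.748$ from
\eqref{eq:symmetric}.

The second sentence of (a) follows from the first and
Proposition~\ref{pr:bounds}(a), since $b_p=b+O(1)$. It remains to prove the upper
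bound in (b) and the first sentence of (a).

\subsection{Payoffs and the upper bound}

Let $Z_d\in\mathcal H$ be the class of $\sqrt d\,(\sigma_\C,\sigma_\D,\sigma_\X)$.
Then
\[
\langle v,Z_d\rangle=d^{-1/2}\sum_iv_i(k_i-dx_i).
\]
As $d\to\infty$, $Z_d$ converges in distribution to a standard normal vector $Z$
of $\mathcal H$, and all its moments stay bounded. We write $Y$ for a standard
normal real variable. Let $g_i(k)$ be the long-run mean of the cost $a\,c(\kappa)$
paid by a player of class $i$ with neighbors $k$. By \eqref{eq:stage} and
\eqref{eq:kappa}, the payoff vector, as an element of $\mathcal H$, is
\begin{equation}
W=\lambda_d\E[rZ_d]-\E g,\qquad \lambda_d=b\,x_\X/\sqrt d .
\label{eq:W}
\end{equation}

In the public goods game $\E g=\bar g(\E r)$. Suppose that $x$ is sustainable
along a sequence with $b\to\infty$ and $d/b^2\ge L>0$. Passing to a subsequence,
we may assume that $\E r\to u$. Let $\nu=\bar g(u)/|\bar g(u)|$. For every real
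$t$,
\[
\E[r\langle\nu,Z_d\rangle]\le t\E r+\E\max\{\langle\nu,Z_d\rangle-t,0\}
\longrightarrow tu+\E\max\{Y-t,0\},
\]
and the infimum of the last expression over $t$ is $I(u)$. Taking the inner
product of $W=0$ with $\nu$, we get $|\bar g(u)|\le x_\X I(u)/\sqrt L$, and so
$L\le\Psi$. This proves that $\limsup n^*/b^2\le\Psi$.

\subsection{Replicator dynamics}

Now let $n/b^2\to L\in(0,\Psi)$, so that $\lambda_d\to\lambda=x_\X/\sqrt L$. When
X is a single moody strategy, $r$ and $g$ do not depend on the state of the
population. Describe this state by $y\in\mathcal H$, through
$x_i(y)\propto x_ie^{y_i/\sqrt d}$. The replicator equation becomes
$\dot y=\sqrt d\,W$. At $y=0$, differentiation in the direction $v$ multiplies the
probability of $k$ by $\langle v,Z_d\rangle$, and the factor $x_\X\sigma_i$ in
\eqref{eq:kappa} by $(v_\X-v_i)/\sqrt d$. Since $\E|\sigma_i-1|=O(d^{-1/2})$, the
Jacobian $\mathcal J$ of $W$ at $y=0$ satisfies
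\begin{equation}
\mathcal Jv=\lambda_d\E\big[r\,(\langle v,Z_d\rangle Z_d-v)\big]
-\E\big[\langle v,Z_d\rangle g\big]+O(d^{-1/2})|v|,
\label{eq:Jac}
\end{equation}
uniformly over strategies X.

Suppose for the moment that the X players all cooperate when $Z_d+w$ lies in a
fixed convex set $K$, and all defect otherwise. Put $f(w)=\Pr\{Z+w\in K\}$.
Differentiating the normal density gives $\nabla f(w)=\E[\one_K(Z+w)Z]$ and
$\nabla^2f(w)v=\E[\one_K(Z+w)(\langle v,Z\rangle Z-v)]$. The limits of
\eqref{eq:W} and \eqref{eq:Jac} are then $F(w)$ and $DF(w)$, where
\begin{equation}
F(w)=\lambda\nabla f(w)-\bar g(f(w)).
\label{eq:F}
\end{equation}
A half-plane $K$ makes $DF$ singular, so we bend it slightly.

\begin{lemma}
\label{le:wedge}
There is a wedge
$K=\{z:\langle y_1,z\rangle>t_1,\ \langle y_2,z\rangle>t_2\}$, with
$y_l=(p,1-p,\omega_l)$ and $0<\omega_1<\omega_2<1$, for which $F(0)=0$ and both
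eigenvalues of $DF(0)$ are negative.
\end{lemma}

\begin{proof}
The function $\chi(u)=\lambda I(u)-|\bar g(u)|$ is concave on $[0,1]$, smooth in
the interior and negative at the endpoints. It is positive somewhere because
$L<\Psi$. Its larger zero $u_0$ therefore has $\chi'(u_0)<0$.

For $u$ near $u_0$ and small $\eta\ge0$, let $\nu=\bar g(u)/|\bar g(u)|$, let
$\tau$ be a unit vector orthogonal to $\nu$, and set
$K=\{z:\langle\nu,z\rangle>t+\eta|\langle\tau,z\rangle|\}$. Here $t=t(u,\eta)$ is
fixed by $f(0)=\E\Phi(-t-\eta|Y|)=u$. At $w=0$, symmetry gives
$f_\tau=f_{\nu\tau}=0$, and
\[
f_\nu=\E\phi(t+\eta|Y|),\qquad
f_{\nu\nu}=\E[(t+\eta|Y|)\phi(t+\eta|Y|)],\qquad
f_{\tau\tau}=\E[(Y^2-1)\Phi(-t-\eta|Y|)].
\]
These are continuous in $(u,\eta)$. For $\eta=0$ we have $f_\nu=I(u)$ and
$f_{\nu\nu}=I(u)I'(u)$. Now $F(0)=(\lambda f_\nu-|\bar g(u)|)\nu$, and $\chi$
changes sign at $u_0$. So for small $\eta$ we can choose $u=u_\eta$ with
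$F(0)=0$, and $u_\eta\to u_0$ as $\eta\to0$.

In the basis $(\nu,\tau)$ the matrix $DF(0)$ is triangular. One eigenvalue is
$\lambda f_{\tau\tau}$. It is negative for $\eta>0$, because $f_{\tau\tau}$ is the
covariance of a strictly increasing and a strictly decreasing function of $|Y|$.
The other is $\lambda f_{\nu\nu}-\langle\bar g'(u),\nu\rangle f_\nu$, which tends
to $I(u_0)\chi'(u_0)<0$ as $\eta\to0$.

Finally, by \eqref{eq:Psi}, $\bar g(u_0)$ is a positive multiple of
$(p,1-p,\omega)$ with $0<\omega<1$. Such vectors form an open subset of
$\mathcal H$. For small $\eta>0$ it contains the two normals $\nu\pm\eta\tau$ of
$K$, which are not parallel.
\end{proof}

The next lemma, proved in the Appendix, says that moody conditional cooperators
can imitate this behavior even though C and D make errors.

\begin{lemma}
\label{le:realize}
Let $K$ be a wedge of the form in Lemma~\ref{le:wedge}, and let $\varepsilon>0$.
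For all large $n$ there is a family of moody conditional cooperators, depending
continuously on $w\in\mathcal H$ with $|w|\le1$, such that for every such $w$
\[
\E\big|r-\one_K(Z_d+w)\big|+\E\big|g-\bar g(\one_K(Z_d+w))\big|\le\varepsilon .
\]
\end{lemma}

We can now finish the proof of Theorem~\ref{th:large}. Choose a closed disc
$|w|\le w_0\le1$ on which the eigenvalues of $DF$ have negative real parts and
$F$ vanishes only at the origin. Since $\det DF(0)>0$, $F$ has winding number one
on the boundary of the disc. Insert the strategies of Lemma~\ref{le:realize} in
\eqref{eq:W} and \eqref{eq:Jac}. The Cauchy--Schwarz inequality, the moment bounds
on $Z_d$ and the central limit theorem give
\[
|W-F(w)|+\|\mathcal J-DF(w)\|\le C\sqrt\varepsilon+o(1)
\]
uniformly on the disc, with $C$ independent of $\varepsilon$ and $n$. Take
$\varepsilon$ small and then $n$ large. Then $W$, as a continuous function of $w$,
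also has winding number one on the boundary, so it vanishes at some $w$ in the
disc. For that strategy $x$ is exactly a rest point, and both eigenvalues of
$\mathcal J$ have negative real parts. \qed

\section{Discussion}

\citet{grujic12} asked whether variety among conditional players could sustain
the coexistence seen in experiments. For the public goods game,
inequality~\eqref{eq:criterion} marks the exact limit of what any such variety can
do. It involves only the fractions of the three classes, the error rate, the
number of neighbors and the payoffs, so it can be checked without identifying the
strategies of the conditional subjects. A composition that violates it is not a
rest point under random matching, whatever those subjects are doing. The graph
enters only through its degree. For the existence of rest points, with strategies
unrestricted, this justifies replacing a lattice with eight neighbors by groups of
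nine. It also recalls the insensitivity to network structure that \citet{gracia}
found for linear moody players.

Within this limit, one round of memory and indifference to others after a
defection cost nothing. This holds at every group size above the critical ratio
when $p=1$, and to leading order in large groups for every $p$. What our
constructions use is a nonlinear response. In the large-group analysis of
\citet{grujic12}, a linear response leads to a single level of cooperation, which
one player barely moves. Our responses give the group competing high and low
levels, and its composition selects between them. In the construction of Sec.~5 a
single player affects the selection with probability of order $n^{-1/2}$.
Balancing $b/\sqrt n$ against the cost of cooperating gives the quadratic law.

These are results on what is possible. Our moody strategies are fitted to the
composition, the group size and the payoffs, although linear stability makes the
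coexistence in Theorem~\ref{th:large} persist under small changes of all
probabilities. They use a small $q$, which we have not estimated, and their
stationary state may take far longer to reach than an experiment lasts. Stability
refers to the three strategies present, and we do not claim that moodiness is
necessary or explain its origin. Two mathematical questions remain. One is which
compositions satisfying \eqref{eq:criterion} can be made stable at a given finite
$n$. The other is the exact criterion, and the sharp constant, when
$T-R\ne P-S$. This case includes the weak Prisoner's Dilemma used by
\citet{grujic10}, for which we have obtained only the order of the critical size.

\appendix

\section{A moody strategy with three phases}

Here we prove Lemma~\ref{le:realize}. The strategy has one cooperative phase,
labeled $0$, and one uncooperative phase for each side of the wedge.

\emph{The phases.} For $\Lambda>0$ put $h_0=\Lambda$ and $s_0=0$, and for $l=1,2$
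\[
h_l=\Lambda-\Lambda/\omega_l<0,\qquad
s_l=(\Lambda/\omega_l)\big(t_l-\langle y_l,w\rangle\big).
\]
The three $h_l$ are distinct. For $l=0,1,2$ define
\[
\rho_l=\frac{e^{h_l}}{1+e^{h_l}},\qquad
m_l=\big(ph_l,\,(1-p)h_l,\,\log(1+e^{h_l})\big),\qquad
E_l(z)=\langle m_l,z\rangle+s_l .
\]
As $\Lambda\to\infty$ we have $\rho_0\to1$ and $\rho_1,\rho_2\to0$. Moreover,
uniformly for bounded $z$ and $w$,
\begin{equation}
(\omega_l/\Lambda)\,[E_0(z)-E_l(z)]\ \longrightarrow\
\langle y_l,z+w\rangle-t_l,\qquad l=1,2.
\label{eq:phases}
\end{equation}

Let $\varepsilon_1>0$. Call $z$ \emph{regular} if $|z|\le1/\varepsilon_1$ and
$|\langle y_l,z+w\rangle-t_l|\ge\varepsilon_1$ for $l=1,2$. By the central limit
theorem, $Z_d$ fails to be regular with probability $O(\varepsilon_1)+o(1)$,
uniformly in $|w|\le1$. By \eqref{eq:phases} we can fix $\Lambda$ so that
$1-\rho_0$, $\rho_1$ and $\rho_2$ are below $\varepsilon_1$ and, for regular $z$,
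\begin{equation}
E_0(z)-\max\{E_1(z),E_2(z)\}\quad
\begin{cases}\ge1&\text{if }z+w\in K,\\ \le-1&\text{if }z+w\notin K.\end{cases}
\label{eq:gap}
\end{equation}

\emph{The strategy.} Consider the affine functions
\[
G_l(\kappa)=h_l(\kappa-\kappa_-)-x_\X\log(1+e^{h_l})+s_l/\sqrt n,
\]
and let $G_*=\max_lG_l$. For given $\rho$, the expression $h\rho-\log(1+e^h)$ has
a unique maximum in $h$, attained where $e^h/(1+e^h)=\rho$. Hence there is
$\varepsilon_0>0$ such that, for all large $n$ and all $|w|\le1$, $G_*=G_l$ within
distance $2\varepsilon_0$ of the point $\kappa^{(l)}=\kappa_-+x_\X\rho_l$.

Let $G$ be the convolution of $G_*$ with a fixed smooth, even probability density
of small support. Then $G$ is convex, and its first three derivatives are bounded
uniformly in $n$ and $w$. If the support is small enough, then
$0\le G-G_*\le\varepsilon_0^2/4$ everywhere, and $G=G_*$ within distance
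$\varepsilon_0$ of each $\kappa^{(l)}$. We use the strategy \eqref{eq:slow} with
\[
\mu(j)=\exp\{-G'(j/n)\},
\]
which is nonincreasing in $j$ and continuous in $w$.

\emph{The stationary state.} Consider the group formed by a focal player of any
class and neighbors $k$ for which $Z_d$ is regular. All estimates below are
uniform in such $k$ and in $|w|\le1$. Define $z\in\mathcal H$ by
$\langle v,z\rangle=n^{-1/2}\sum_iv_i(n_i-nx_i)$. Then $z=Z_d+O(n^{-1/2})$, so
\eqref{eq:gap} holds at $z$ with $\pm1/2$ in place of $\pm1$, according to whether
$Z_d+w\in K$. Let $\bar N=\E N=pn_\C+(1-p)n_\D$. The variance of $N/n$ is at most
$1/n$, so Taylor's formula gives
\[
\log\E\mu(i+N)=-G'\big((i+\bar N)/n\big)+O(1/n).
\]
Summing over $i<j$ and comparing with an integral, we see that \eqref{eq:pi} is
the normalization of weights of the form
\begin{equation}
\binom{n_\X}{j}\exp\Big\{nG\Big(\frac{j+\bar N}{n}\Big)+O(1)\Big\}.
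\label{eq:weights}
\end{equation}
Let $\pi_l$ be the binomial distribution with parameters $n_\X$ and $\rho_l$.
Direct substitution gives
\begin{equation}
\binom{n_\X}{j}\exp\Big\{nG_l\Big(\frac{j+\bar N}{n}\Big)\Big\}
=\pi_l(j)\,e^{\sqrt nE_l(z)} .
\label{eq:binomials}
\end{equation}
Since $G\ge G_l$, the total weight in \eqref{eq:weights} is at least a constant
times $e^{\sqrt n\max_lE_l(z)}$.

Call $j$ \emph{remote} if $(j+\bar N)/n$ is farther than $\varepsilon_0$ from all
three $\kappa^{(l)}$. Under $\pi_l$ the mean of $(j+\bar N)/n$ is
$\kappa^{(l)}+O(n^{-1/2})$. By Hoeffding's inequality, for large $n$ each $\pi_l$
gives the remote values a mass of at most $2e^{-n\varepsilon_0^2/2}$. As
$G\le G_*+\varepsilon_0^2/4$, their total weight in \eqref{eq:weights} is at most
$e^{-n\varepsilon_0^2/4+O(\sqrt n)}$, which is negligible. For the other values of
$j$ we have $G=G_*$, so \eqref{eq:weights} is at most a constant times the sum
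over $l$ of \eqref{eq:binomials}. It follows that, for every set $\mathcal S$ of
values of $j$,
\[
\pi(\mathcal S)\ \le\ C\sum_{l}\pi_l(\mathcal S)\,
e^{\sqrt n\,[E_l(z)-\max_{l'}E_{l'}(z)]}+o(1),
\]
with $C$ independent of $n$. We now use \eqref{eq:gap} and the law of large
numbers for the $\pi_l$. With $\pi$-probability $1-o(1)$, we have
$J/n_\X\ge1-2\varepsilon_1$ if $Z_d+w\in K$, and $J/n_\X\le2\varepsilon_1$
otherwise. By Lemma~\ref{le:slow}, for each $n$ we can choose one small $q$, valid
for all $|w|\le1$ and all $k$, such that the same holds in the exact stationary
state.

\emph{Conclusion.} We have $r(k)=\E[J/n_\X\mid k]$ by exchangeability. Also
$N/n\to\kappa_-$ in probability and $n_\X/n\to x_\X$. So with probability
$1-o(1)$ the fraction of cooperating neighbors is within $3\varepsilon_1$ of
$\kappa_+$ in the first case, and of $\kappa_-$ in the second. For regular $Z_d$,
therefore, $r$ and $g$ differ from $\one_K(Z_d+w)$ and $\bar g(\one_K(Z_d+w))$ by
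$O(\varepsilon_1)+o(1)$, where the implied constant does not depend on $\Lambda$.
Both $r$ and $g$ are bounded, and irregular values have probability
$O(\varepsilon_1)+o(1)$. Taking $\varepsilon_1$ small and then $n$ large proves
the lemma. \qed

\end{document}
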